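\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title[A Short Proof of the Gaussian Approximation in GLM]{A Short Proof of the High Dimensional Gaussian Approximation in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choudhury and Das showed that the maximum likelihood estimator in a generalized linear model (GLM) with $d$ parameters and a well conditioned information matrix is asymptotically Gaussian, uniformly over convex sets if $d=o(n^{2/5})$ and over Euclidean balls if $d=o(n^{1/2})$. We give a short, self-contained proof of the general form of their result. It consists of three lemmas, proved by Taylor's formula, H\"older's inequality, second moment computations and two identities for the Gaussian density. No Berry--Esseen theorem, empirical process bound or isoperimetric theorem is quoted. The proof needs a weaker condition on the design and allows a worse conditioned information matrix. The same lemmas also give the validity of the two accompanying Bootstrap methods.
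\end{abstract}

\maketitle

\section{Introduction}

The generalized linear model (GLM) of Nelder and Wedderburn \cite{NW} treats linear, logistic, probit, Poisson and gamma regression in one framework. Let $x_1,\dots,x_n\in\R^d$ be fixed covariates and let $y_1,\dots,y_n$ be independent responses. The density of $y_i$ is $\exp\{y\theta_i-b(\theta_i)\}c(y)$, where $\theta_i=h(x_i^\top\beta)$, $h=(g\circ b')^{-1}$ and $g$ is the link function. Write $m=g^{-1}=b'\circ h$. Then $y_i$ has mean $m(x_i^\top\beta)$ and variance $b''(\theta_i)$. The GLM estimator $\hat\beta_n$ maximizes
\[
L_n(\gamma)=\sum_{i=1}^n\big[y_ih(x_i^\top\gamma)-b(h(x_i^\top\gamma))\big],\qquad\gamma\in\R^d,
\]
and its score equation is
\begin{equation}\label{eq:score}
\sum_{i=1}^n\big(y_i-m(x_i^\top\gamma)\big)h'(x_i^\top\gamma)\,x_i=0.
\end{equation}

We keep the standing convention of Choudhury and Das \cite{CD}: the estimator, and likewise its Bootstrap version, is the unique solution of its score equation whenever a solution exists. Their convexity assumption is imposed for this purpose, and their Lemma A.17 uses it as concavity of $L_n$. The convention is automatic when $L_n$ is strictly concave, as it is for all the models in their Table 1 under a design of full rank.

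\subsection{Our Contributions}
Let $S_n$ be the average Fisher information and let $G_{1n}\sim N_d(0,S_n^{-1})$. For a class $\mathcal A$ of Borel sets, put
\[
\Delta_{n,1}(\mathcal A)=\sup_{A\in\mathcal A}\Big|\PP\big[n^{1/2}(\hat\beta_n-\beta)\in A\big]-\PP\big[G_{1n}\in A\big]\Big|.
\]
The main result of \cite{CD}, their Theorems 2.1 and 2.2, concerns the class $\mathcal C$ of Borel convex sets and the class $\mathcal B$ of Euclidean balls. Suppose the eigenvalues of $S_n$ lie between constant multiples of $n^{-\alpha_1}$ and $n^{\alpha_2}$. Under the regularity conditions recalled in section \ref{sec:cond}, the result says that
\begin{equation}\label{eq:CD}
\begin{aligned}
\Delta_{n,1}(\mathcal C)&\to0\quad\text{if } d=o\big(n^{2(1-6\alpha_1-\alpha_2)/5}\big),\\
\Delta_{n,1}(\mathcal B)&\to0\quad\text{if } d=o\big(n^{(1-6\alpha_1-\alpha_2)/2}\big).
\end{aligned}
\end{equation}
The original proof has eighteen lemmas. It imports two Berry--Esseen theorems \cite{FK}, an empirical process bound \cite{HS}, and three results on the Gaussian measure of boundaries \cite{Naz,Rai,Zh20}.

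We derive \eqref{eq:CD} from three lemmas, each proved in full, and use none of these imports. The argument gives slightly more. The quantity $1-6\alpha_1-\alpha_2$ improves to $1-3\alpha_1$ for convex sets and to $1-4\alpha_1-\alpha_2$ for balls, and the design needs four moments instead of sixteen. As a supplement, we deduce the Bootstrap Theorems 2.3 and 2.4 of \cite{CD}. All of this belongs to their regime (I), in which $d$ is smaller than $n$. We do not treat their regime (II), which concerns the Lasso.

\subsection{Techniques used}
We standardize first, setting $U=(nS_n)^{1/2}(\hat\beta_n-\beta)$. Let $X$ be the standardized score at $\beta$ and let $Z\sim N_d(0,I)$. Every error is measured in the Euclidean norm, on the single scale
\begin{equation}\label{eq:eps}
\eps_n=n^{3\alpha_1/2}\,d/\sqrt n.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item \emph{$X$ is within $O(\eps_n)$ of $Z$ for Lipschitz test functions.} We add Gaussian noise, resample one summand, and absorb the change into the noise by a likelihood ratio. Three second moments remain to be computed.
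\item \emph{$Z$ is rarely close to the boundary of a convex set.} The signed distance to the boundary is convex, so its Laplacian is nonnegative. Gaussian integration by parts then gives the factor $d^{1/4}$. For balls, a bound on the chi density removes this factor.
\item \emph{$U$ is within $O_p(\eps_n)$ of $X$.} The score points inward on a small sphere centered at $X$. This gives existence, consistency and the Bahadur representation in one step. Because the sphere is small, the random part of the Hessian needs a sharp estimate only on the single vector $X$, so no chaining is required.
\end{enumerate}
A Berry--Esseen theorem for convex sets is thus unnecessary. The nonlinear remainder already forces us to blur the boundary at a scale larger than $\eps_n$, and at that scale Lipschitz functions suffice.

\subsection{Related Literature}
Normal approximation of linear combinations of regression $M$-estimators in growing dimension was studied by Portnoy \cite{Por}, Mammen \cite{Mam}, and He and Shao \cite{HS}. Locating a root by the sign of the score on a sphere is a classical device in this literature. Comparing an estimator with its linearization on a small ball follows Hjort and Pollard \cite{HP}, and Kuchibhotla \cite{Kuc} gives deterministic expansions of a similar kind.

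Step (i) is a $W_1$ form of the Wasserstein bounds of Bonis \cite[Theorems 1 and 11]{Bon}. The truncated exchangeable pair and the identity \eqref{eq:swap} are his; see his Lemma 10. We shorten his argument by using a likelihood ratio, whose covariance is explicit, in place of a Hermite series. Zhai \cite{Zhai} also passes from Wasserstein bounds to convex sets.

The factor $d^{1/4}$ in step (ii) is Ball's theorem \cite{Ball}, which Nazarov \cite{Naz} showed to be sharp. The dimension-free bound for balls appears in \cite[Lemma A.2]{Zh20}. Integration by parts was applied to boundary layers by Chen and Fang \cite{CF}, who obtained the factor $d^{1/2}$. It is combined with the sign of the Laplacian in \cite[Section 3.2]{IG}.

For sums of independent vectors, Ling \cite{Ling} and Zhilova \cite{Zh26} have recently removed the factor $d^{1/4}$ from the convex-set Berry--Esseen bounds. The latter paper also surveys recent bounds without logarithmic factors. Its fourth moment theorem could replace step (i), but has a considerably longer proof, and steps (ii) and (iii) would still be needed.

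\subsection{Organization of the Paper}
Section \ref{sec:main} states the conditions and the theorems. Appendix \ref{sec:app} fixes notation, proves the three lemmas, and deduces the Gaussian approximation in section \ref{sec:pfmain}. The Bootstrap supplement is proved last, in section \ref{sec:pfboot}, and nothing else depends on it.

\section{Inference in GLM under regime (I)}\label{sec:main}

\subsection{Regularity Conditions}\label{sec:cond}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Put $\eta_i=x_i^\top\beta$ and
\[
S_n=n^{-1}\sum_{i=1}^n h'(\eta_i)^2\operatorname{Var}(y_i)\,x_ix_i^\top.
\]
The conditions of \cite{CD}, with their numbering, are as follows.
\begin{enumerate}[label=(A.\arabic*)]
\item The eigenvalues of $S_n$ lie in $[c_1n^{-\alpha_1},c_2n^{\alpha_2}]$, where $c_1,c_2>0$ and $\alpha_1,\alpha_2\in[0,1)$ are constants.
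\item $h\in C^3$ and $m\in C^2$.
\item $\max_i\|x_i\|_\infty=O(1)$ and $\|\beta\|_\infty=O(1)$.
\item $n^{-1}\sum_i\E|y_i|^6=O(1)$.
\item $\sup_{\|u\|=\|v\|=1}n^{-1}\sum_i|u^\top x_i|^8|v^\top x_i|^8=O(1)$.
\item $\max_i\big(|h'(\eta_i)|+|h''(\eta_i)|+|m'(\eta_i)|\big)=O(1)$.
\item $n^{-1}\sum_i\sup_{|z-\eta_i|<\delta}\big(|m''(z)|^8+|h'''(z)|^{12}\big)=O(1)$ for a constant $\delta>0$.
\end{enumerate}
For the Gaussian approximation we replace (A.5) by the following condition, which it implies by Jensen's inequality.
\begin{enumerate}
\item[(A.5$'$)] $\sup_{\|v\|=1}n^{-1}\sum_i|v^\top x_i|^4=O(1)$.
\end{enumerate}

\subsection{Gaussian Approximations}

\begin{theorem}\label{thm:main}
Assume \textup{(A.1)--(A.4)}, \textup{(A.5$'$)}, \textup{(A.6)} and \textup{(A.7)}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $d=o\big(n^{2(1-3\alpha_1)/5}\big)$, then $\Delta_{n,1}(\mathcal C)\to0$.
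\item If $d=o\big(n^{(1-4\alpha_1-\alpha_2)/2}\big)$, then $\Delta_{n,1}(\mathcal B)\to0$.
\end{enumerate}
\end{theorem}

The proof is in section \ref{sec:pfmain}. Since $\alpha_1,\alpha_2\ge0$, the theorem contains \eqref{eq:CD}. The exponent $\alpha_2$ is absent from (a) because standardization preserves convexity.

\begin{rem}
The change from (A.5) to (A.5$'$) matters. Taking $u=v=x_i/\|x_i\|$ in (A.5) gives $\max_i\|x_i\|^{16}=O(n)$. Hence $c_1dn^{-\alpha_1}\le\operatorname{tr}S_n=O(n^{1/8})$, so the original conditions force $d=O(n^{1/8+\alpha_1})$. Our proof does not use this restriction, and (A.5$'$) allows $d$ of order $\sqrt n$. For example, let the $x_i$ list a sample space of four-wise independent signs, which exists with $n=O(d^2)$ points \cite{ABI}. Logistic regression with $\beta=0$ then satisfies the regularity conditions of Theorem \ref{thm:main} with $S_n=I/4$.
\end{rem}

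\subsection{Bootstrap Approximations}
We recall the two methods studied in \cite{CD}. Put $\hat\eta_i=x_i^\top\hat\beta_n$ and $\hat\xi_i=(y_i-m(\hat\eta_i))h'(\hat\eta_i)$. The symbols $\PP_*$ and $\E_*$ refer to conditioning on the data.

For the \emph{Perturbation Bootstrap} (PB), let $w_1,\dots,w_n$ be i.i.d.\ and independent of the data, with mean $0$, variance $1$ and a fixed finite fourth moment. Then $\hat\beta_n^*$ maximizes $L_n(\gamma)+\sum_iw_i\hat\xi_ix_i^\top\gamma$. As $\sum_i\hat\xi_ix_i=0$, this is definition (2.1) of \cite{CD} with $w_i=G_i^*/\mu_{G^*}-1$.

For \emph{Pearson's Residual Bootstrap} (PRB), put $\nu=b''\circ h$, $\hat s_i=\nu(\hat\eta_i)^{1/2}h'(\hat\eta_i)$ and $e_i^\dagger=(y_i-m(\hat\eta_i))\nu(\hat\eta_i)^{-1/2}$. Draw $e_1^*,\dots,e_n^*$ with replacement from the $e_i^\dagger$, centered at their average, and set
\[
\hat\beta_n^*=\hat\beta_n+\Big(\sum_i\hat s_i^2x_ix_i^\top\Big)^{-1}\sum_i\hat s_ie_i^*x_i.
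\]
For this method \cite{CD} imposes one more condition, which implies (A.7).
\begin{enumerate}
\item[(A.8)] $\max_i|m'(\eta_i)|^{-1}=O(1)$ and $\max_i\sup_{|z-\eta_i|<\delta}\big(|m''(z)|+|h'''(z)|\big)=O(1)$.
\end{enumerate}

\begin{theorem}\label{thm:boot}
Assume \textup{(A.1)--(A.7)}, and for PRB also \textup{(A.8)}. Let $\mathcal A$ be $\mathcal C$ or $\mathcal B$, and let $d$ satisfy the corresponding growth condition of Theorem \ref{thm:main}. Then
\[
\sup_{A\in\mathcal A}\Big|\PP_*\big[n^{1/2}(\hat\beta_n^*-\hat\beta_n)\in A\big]-\PP\big[n^{1/2}(\hat\beta_n-\beta)\in A\big]\Big|=o_p(1).
\]
\end{theorem}

The proof is in section \ref{sec:pfboot}.

\appendix

\section{Proofs of Requisite Lemmas and Main Results}\label{sec:app}

\subsection{Some Notation}
Throughout, $Z\sim N_d(0,I)$, and $\lesssim$ hides constants that do not depend on $n$, $d$ or $i$. For an array $z=(z_i)_{i\le n}$ of reals, let $\av{z}{p}=(n^{-1}\sum_i|z_i|^p)^{1/p}$. Put $\kappa=n^{\alpha_1/2}\ge1$, so that $\eps_n=\kappa^3d/\sqrt n$. Define
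\begin{gather*}
a_i=(nS_n)^{-1/2}x_i,\qquad e_i=y_i-m(\eta_i),\qquad \xi_i=e_ih'(\eta_i),\qquad \zeta_i=e_ih''(\eta_i),\\
X=\sum_i\xi_ia_i,\qquad \Xi=\sum_i\zeta_ia_ia_i^\top,\qquad U=(nS_n)^{1/2}(\hat\beta_n-\beta).
\end{gather*}
We write $a^\top v$ for the array $(a_i^\top v)_{i\le n}$. The definition of $S_n$, with (A.1), (A.3) and (A.5$'$), gives
\begin{equation}\label{eq:design}
\sum_i(\E\xi_i^2)\,a_ia_i^\top=I,\qquad \max_i\|a_i\|^2\lesssim\frac{\kappa^2d}{n},\qquad \av{a^\top v}{4}\lesssim\frac{\kappa\|v\|}{\sqrt n}.
\end{equation}
Conditions (A.4) and (A.6) give
\begin{equation}\label{eq:mom}
n^{-1}\sum_i\E\big(e_i^6+\xi_i^6+\zeta_i^6\big)\lesssim1.
\end{equation}

\subsection{Lemmas Corresponding to Theorem \ref{thm:main}}

\begin{lemma}\label{lem:clt}
Let $w_1,\dots,w_n$ be independent with $\E w_i=0$, $\E w_i^2=1$ and $q_i=\E w_i^4<\infty$. Let $c_i\in\R^d$ satisfy $\sum_ic_ic_i^\top=I$. Put $W=\sum_iw_ic_i$ and $\Lambda^2=\sum_iq_i^2\|c_i\|^6$. There is an absolute constant $C$ such that every $1$-Lipschitz function $f$ satisfies
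\[
|\E f(W)-\E f(Z)|\le C(d\Lambda^2)^{1/4}.
\]
\end{lemma}

\begin{proof}
We may take $f$ smooth and $Z$ independent of the $w_i$. Differentiating in $\sigma$ along the path $(W+\sigma Z)/\sqrt{1+\sigma^2}$ gives
\begin{equation}\label{eq:path}
\E f(Z)-\E f(W)=\int_0^\infty\frac{J(\sigma)\,d\sigma}{(1+\sigma^2)^{3/2}},\qquad J(\sigma)=\E\big[\phi(Y)^\top(Z-\sigma W)\big].
\end{equation}
Here $Y=W+\sigma Z$ and $\phi(y)=\nabla f(y/\sqrt{1+\sigma^2})$, so that $\|\phi\|\le1$.

Fix $\sigma>0$. Let $(w_i')$ be an independent copy of $(w_i)$, and put
\[
D_i=(w_i'-w_i)c_i,\qquad T_i=D_i\ind\{\|D_i\|\le\sigma\}.
\]
First exchange $w_i$ and $w_i'$, and then shift $Z$ by $T_i/\sigma$. This gives
\begin{equation}\label{eq:swap}
\E[\phi(Y)^\top T_i]=-\E[\phi(Y+T_i)^\top T_i]=-\E\big[\phi(Y)^\top T_i\,e^{T_i^\top Z/\sigma-\|T_i\|^2/(2\sigma^2)}\big].
\end{equation}
Write the exponential as $1+T_i^\top Z/\sigma+R_i$. Then \eqref{eq:swap} becomes
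\[
\E[\phi(Y)^\top T_i]=-\tfrac12\E\big[\phi(Y)^\top T_i\,(T_i^\top Z/\sigma+R_i)\big].
\]
The $w_i'$ are centered and independent of $Y$, so we may replace $-W$ by $\sum_iD_i$ in the second factor of $J(\sigma)$. Hence $J(\sigma)=\E[\phi(Y)^\top(E_1+E_2+E_3)]$, where
\[
E_1=\sigma\sum_i(D_i-T_i),\qquad E_2=\Big(I-\frac12\sum_iT_iT_i^\top\Big)Z,\qquad E_3=-\frac\sigma2\sum_iR_iT_i.
\]

We bound the second moments of these three vectors. Note that $\E(w_i'-w_i)^4\le8q_i$ and $\sum_i\|c_i\|^2=d$. With $p_i=q_i\|c_i\|^2$, the Cauchy--Schwarz inequality and $2p_ip_j\le p_i^2+p_j^2$ give, respectively,
\begin{equation}\label{eq:two}
N:=\sum_i\E\|D_i\|^4\le8\sqrt d\,\Lambda,\qquad \sum_{i,j}p_ip_j(c_i^\top c_j)^2\le\sum_ip_i^2\|c_i\|^2=\Lambda^2.
\end{equation}

The vectors $D_i-T_i$ are independent and symmetric, and vanish unless $\|D_i\|>\sigma$. So $\E\|E_1\|^2\le N$.

The matrix in $E_2$ has total variance at most $N/4$. Its mean is $\sum_ir_ic_ic_i^\top$, where
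\[
0\le r_i=\tfrac12\E\big[(w_i'-w_i)^2\ind\{\|D_i\|>\sigma\}\big]\le4p_i/\sigma^2.
\]
So \eqref{eq:two} gives $\E\|E_2\|^2\le N/4+16\Lambda^2/\sigma^4$.

For $E_3$, put $s_{ij}=T_i^\top T_j/\sigma^2\in[-1,1]$. Integrating over $Z$ alone gives $\E_Z[R_iR_j]=e^{s_{ij}}-1-s_{ij}$. For $|s|\le1$ we have $s(e^s-1-s)\le(s^3+s^4)/2\le s^2$. For $i\ne j$, symmetry and independence give $\E s_{ij}^3=0$. Therefore
\begin{align*}
\E\|E_3\|^2&=\frac{\sigma^4}4\sum_{i,j}\E\big[s_{ij}(e^{s_{ij}}-1-s_{ij})\big]\\
&\le\frac N4+\frac1{8\sigma^4}\sum_{i\ne j}\E(D_i^\top D_j)^4\le\frac N4+\frac{8\Lambda^2}{\sigma^4}.
\end{align*}
The last step uses $\E(D_i^\top D_j)^4\le64p_ip_j(c_i^\top c_j)^2$ and \eqref{eq:two}.

It follows that $|J(\sigma)|\lesssim d^{1/4}\Lambda^{1/2}+\Lambda/\sigma^2$. Use this in \eqref{eq:path} for $\sigma>\sigma_0$, and use the trivial bound $|J(\sigma)|\le\sqrt{d(1+\sigma^2)}$ for $\sigma\le\sigma_0$. We get
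\[
|\E f(Z)-\E f(W)|\lesssim\sigma_0\sqrt d+d^{1/4}\Lambda^{1/2}+\Lambda/\sigma_0.
\]
Now take $\sigma_0=\Lambda^{1/2}d^{-1/4}$.
\end{proof}

Call a Borel set $A$ \emph{$\Gamma$-regular} if there is a $1$-Lipschitz function $\rho$ such that $\rho\le0$ on $A$, $\rho\ge0$ off $A$, and $\PP(|\rho(Z)|\le t)\le\Gamma t$ for all $t>0$.

\begin{lemma}\label{lem:layer}
\textup{(a)} Every Borel convex set other than $\emptyset$ and $\R^d$ is $40d^{1/4}$-regular.

\textup{(b)} Let $S$ be positive definite with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. If $A$ is a Euclidean ball, then $S^{1/2}A$ is $4(\lambda_{\max}/\lambda_{\min})^{1/2}$-regular.
\end{lemma}

\begin{proof}
(a) Take the signed distance $\rho(u)=\max_{\|v\|=1}\big(v^\top u-\sup_{y\in A}v^\top y\big)$. It is convex and $1$-Lipschitz, and it has the required signs by the separation theorem. A maximizing $v$ is a subgradient, so $\|\nabla\rho\|=1$ almost everywhere.

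Let $\psi\ge0$ be a $C^1$ function of compact support and put $\Psi(r)=\int_{-\infty}^r\psi$. The mollifications $\rho_k$ of $\rho$ are convex, so $\Delta(\Psi\circ\rho_k)\ge\psi'(\rho_k)\|\nabla\rho_k\|^2$. Apply the identity $\E\Delta f(Z)=\E[f(Z)(\|Z\|^2-d)]$ to $f=\Psi\circ\rho_k$ and let $k\to\infty$. Since $\operatorname{Var}\|Z\|^2=2d$, dominated convergence gives
\[
\E\psi'(\rho(Z))\le\E\big[\Psi(\rho(Z))(\|Z\|^2-d)\big]\le\sqrt{2d}\int\psi.
\]
Put $l=d^{-1/4}$. We may assume $t\le l$, since otherwise the claim is trivial. Let $\psi$ increase from $0$ to $1$ on $[-2t,2t]$, with $\psi'\ge1/(4t)$ on $[-t,t]$. Let it decrease to $0$ on $[2t,2t+l]$, with $\psi'\ge-2/l$, and vanish elsewhere. Then
\[
\frac{\PP(|\rho(Z)|\le t)}{4t}\le\frac2l+5l\sqrt{2d}\le10d^{1/4}.
\]

(b) A chi density $p(r)\propto r^{k-1}e^{-r^2/2}$ has its mode at $r_0=\sqrt{k-1}$, and $(\log p)''\ge-2$ to the right of $r_0$. Hence $1\ge p(r_0)\int_0^\infty e^{-s^2}ds$, and so $p\le2$. For any $z\in\R^d$, the noncentral chi variable $\|Z-z\|$ is a Poisson mixture of chi variables, so its density is also at most $2$.

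If $A$ has center $z$ and radius $r$, take $\rho(u)=\lambda_{\min}^{1/2}\big(\|S^{-1/2}u-z\|-r\big)$. The vector $S^{-1/2}Z$ has the law of $\lambda_{\max}^{-1/2}Z+Z'$, with $Z'$ Gaussian and independent of $Z$. Conditioning on $Z'$ shows that $\rho(Z)$ has density at most $2(\lambda_{\max}/\lambda_{\min})^{1/2}$.
\end{proof}

Let $F(u)=-L_n(\beta+(nS_n)^{-1/2}u)$, so that \eqref{eq:score} reads $\nabla F(u)=0$. The next lemma is needed with $V\ne X$ only for the Bootstrap.

\begin{lemma}\label{lem:lin}
Assume the regularity conditions of Theorem \ref{thm:main}. Let $0<t_n\le1$ satisfy $\eps_n/t_n\to0$, and let $V$ be a random vector with
\begin{equation}\label{eq:V}
\|V\|=O_p(\sqrt d),\qquad\|\Xi V\|=O_p(\eps_n).
\end{equation}
With probability tending to one, the equation $\nabla F(u)=V-X$ has a solution with $\|u-V\|<t_n$. Moreover, $V=X$ satisfies \eqref{eq:V}, so that $\PP(\|U-X\|>t_n)\to0$.
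\end{lemma}

\begin{proof}
We have $\nabla F(u)=-\sum_if_i(a_i^\top u)a_i$, where $f_i(s)=(y_i-m(\eta_i+s))h'(\eta_i+s)$. Since $m'=(b''\circ h)h'$,
\[
f_i(0)=\xi_i,\qquad f_i'(0)=\zeta_i-\E\xi_i^2,\qquad f_i''=(y_i-m)h'''-2m'h''-m''h'.
\]
Let $M_i$ and $H_i$ be the suprema of $|m''|$ and $|h'''|$ on $(\eta_i-\delta,\eta_i+\delta)$. By (A.6) and the mean value theorem,
\[
K_i:=\sup_{|s|<\delta}|f_i''(s)|\lesssim(1+|e_i|+M_i)(1+H_i).
\]
As $\frac16+\frac1{12}=\frac14$, H\"older's inequality, \eqref{eq:mom} and (A.7) give $\av{K}{4}=O_p(1)$. Whenever $\|u\|\max_i\|a_i\|<\delta$, Taylor's formula, H\"older's inequality and \eqref{eq:design} give
\begin{equation}\label{eq:taylor}
\begin{gathered}
\nabla F(u)=u-X-\Xi u+Q(u),\\
\|Q(u)\|\le\sup_{\|v\|=1}\sum_iK_i(a_i^\top u)^2|a_i^\top v|\lesssim\av{K}{4}\frac{\kappa^3\|u\|^2}{\sqrt n}.
\end{gathered}
\end{equation}
Also, by independence,
\begin{equation}\label{eq:Xi}
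\E\|\Xi\|_{\HS}^2=\sum_i(\E\zeta_i^2)\|a_i\|^4\lesssim\kappa^4d^2/n\le\eps_n^2.
\end{equation}

On the ball $\|u-V\|\le t_n$ we have $\|u\|=O_p(\sqrt d)$ uniformly, and therefore $\|u\|\max_i\|a_i\|=O_p(\eps_n)=o_p(1)$. So, with probability tending to one, \eqref{eq:taylor} applies on the whole ball, and there $\sup\|Q\|=O_p(\eps_n)$. At every point $u=V+t_nv$ with $\|v\|=1$,
\[
v^\top\big(\nabla F(u)-V+X\big)\ge t_n(1-\|\Xi\|)-\|\Xi V\|-\sup\|Q\|=t_n-O_p(\eps_n).
\]
This is positive with probability tending to one. In that case the minimum of $F(u)-(V-X)^\top u$ over the ball is not attained on the boundary, so it is attained at a solution of $\nabla F(u)=V-X$.

It remains to check \eqref{eq:V} for $V=X$. Clearly $\E\|X\|^2=d$. Write $\Xi X=\sum_{i,j}B_{ij}$ with $B_{ij}=\zeta_i\xi_j(a_i^\top a_j)a_i$. For the diagonal terms,
\[
\Big\|\sum_iB_{ii}\Big\|\le n\max_i\|a_i\|^2\,\av{\zeta}{4}\av{\xi}{4}\sup_{\|v\|=1}\av{a^\top v}{2}=O_p(\eps_n).
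\]
Two off-diagonal terms $B_{ij}$ and $B_{kl}$ are orthogonal in $L^2$ unless $\{i,j\}=\{k,l\}$. Hence, by \eqref{eq:design} and \eqref{eq:Xi},
\[
\E\Big\|\sum_{i\ne j}B_{ij}\Big\|^2\le2\sum_i(\E\zeta_i^2)\|a_i\|^2\sum_j(\E\xi_j^2)(a_i^\top a_j)^2=2\E\|\Xi\|_{\HS}^2\lesssim\eps_n^2.\qedhere
\]
\end{proof}

\subsection{Proofs of Main Results}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
Since $n^{1/2}(\hat\beta_n-\beta)=S_n^{-1/2}U$, we must compare $U$ with $Z$ on the images under $S_n^{1/2}$ of the sets in $\mathcal C$ or $\mathcal B$. The sets $\emptyset$ and $\R^d$ may be ignored. By Lemma \ref{lem:layer}, these images are $\Gamma$-regular, with $\Gamma=40d^{1/4}$ in case (a) and $4\le\Gamma\lesssim n^{(\alpha_1+\alpha_2)/2}$ in case (b). In both cases the growth condition and \eqref{eq:eps} give $\Gamma\eps_n\to0$.

Let $\omega$ be the supremum of $|\E f(X)-\E f(Z)|$ over $1$-Lipschitz $f$. Apply Lemma \ref{lem:clt} with $w_i=\xi_i/(\E\xi_i^2)^{1/2}$ and $c_i=(\E\xi_i^2)^{1/2}a_i$, dropping terms of zero variance. Since $q_i^2\le\E w_i^6$, \eqref{eq:design} and \eqref{eq:mom} give
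\[
\omega^4\lesssim d\sum_i(\E\xi_i^6)\|a_i\|^6\lesssim\kappa^6d^4/n^2\le\eps_n^4.
\]

Let $A$ be $\Gamma$-regular with function $\rho$, and let $t>0$. The function $f=\min\{1,(2-\rho/t)_+\}$ is $(1/t)$-Lipschitz. It equals $1$ where $\rho\le t$, and it is at most $\ind_A+\ind\{|\rho|\le2t\}$. Therefore
\[
\PP(U\in A)-\PP(\|U-X\|>t)\le\E f(X)\le\E f(Z)+\frac\omega t\le\PP(Z\in A)+2\Gamma t+\frac\omega t.
\]
The same holds for $A^c$, with $-\rho$ in place of $\rho$. Thus
\begin{equation}\label{eq:final}
|\PP(U\in A)-\PP(Z\in A)|\le\PP(\|U-X\|>t)+2\Gamma t+\omega/t.
\end{equation}
Take $t=t_n=(\eps_n/\Gamma)^{1/2}$, so that $\Gamma t_n=\eps_n/t_n=(\Gamma\eps_n)^{1/2}\to0$. The right side of \eqref{eq:final} does not depend on $A$, and it tends to zero by Lemma \ref{lem:lin}.\qed

\subsubsection{Proof of Theorem \ref{thm:boot}}\label{sec:pfboot}
Keep $t_n$ as above and let $U^*=(nS_n)^{1/2}(\hat\beta_n^*-\hat\beta_n)$. It suffices to find a sum $W=\sum_iw_ic_i$ which, given the data, is as in Lemma \ref{lem:clt}, and a matrix $\Omega$ determined by the data, such that
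\begin{equation}\label{eq:crit}
d\Lambda^2=O_p(\eps_n^4),\qquad\|\Omega-I\|_{\HS}=O_p(\eps_n),\qquad\PP(\|U^*-\Omega W\|>2t_n)\to0.
\end{equation}
Indeed, $\E_*\|\Omega W-W\|^2=\|\Omega-I\|_{\HS}^2$, so Markov's inequality gives $\PP_*(\|U^*-W\|>3t_n)=o_p(1)$. Inequality \eqref{eq:final} holds for any pair of random vectors. We apply it under $\PP_*$ to $(U^*,W)$ with $t=3t_n$, and then use Theorem \ref{thm:main}.

Put $\tau_i=\hat\eta_i-\eta_i=a_i^\top U$ and $\vartheta_n=\kappa\sqrt{d/n}$. By Lemma \ref{lem:lin}, $\|U\|=O_p(\sqrt d)$. By (A.5), $\av{a^\top v}{16}\lesssim\kappa\|v\|/\sqrt n$. Hence
\[
\max_i|\tau_i|=o_p(1),\qquad\av{\tau}{16}=O_p(\vartheta_n).
\]
Note also that $\sqrt d\,\kappa^2\vartheta_n=\eps_n$ and $n^{-1/2}\le\vartheta_n=o(n^{-1/4})$.

\smallskip
\emph{Perturbation Bootstrap.} With probability tending to one, $|\hat\xi_i-\xi_i|\le(|f_i'(0)|+\delta K_i)|\tau_i|$ for all $i$. H\"older's inequality gives $\av{\hat\xi-\xi}{3}=O_p(\vartheta_n)$. Since $\av{z}{6}\le n^{1/6}\av{z}{3}$ for every array, also $\av{\hat\xi}{6}=O_p(1)$.

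Let $X^*=\sum_iw_i\hat\xi_ia_i$, which has conditional covariance $\Sigma=\sum_i\hat\xi_i^2a_ia_i^\top$. Then
\begin{align*}
\|\Sigma-I\|_{\HS}\le{}&\Big\|\sum_i(\xi_i^2-\E\xi_i^2)a_ia_i^\top\Big\|_{\HS}\\
&+n\sqrt d\,\av{\hat\xi-\xi}{3}\av{\hat\xi+\xi}{3}\sup_{\|v\|=1}\av{a^\top v}{6}^2=O_p(\eps_n),
\end{align*}
where the first term is bounded as in \eqref{eq:Xi}. Take $\Omega=\Sigma^{1/2}$ and $c_i=\hat\xi_i\Sigma^{-1/2}a_i$. Then $\Omega W=X^*$ and $d\Lambda^2=O_p(\kappa^6d^4/n^2)$, so the first two parts of \eqref{eq:crit} hold.

For the third, note that $U+U^*$ is defined by the equation $\nabla F(u)=X^*$. We have $\E_*\|X^*\|^2=\operatorname{tr}\Sigma=O_p(d)$ and $\E_*\|\Xi X^*\|^2\le\|\Sigma\|\|\Xi\|_{\HS}^2=O_p(\eps_n^2)$. So Lemma \ref{lem:lin} applies to $V=X+X^*$ as well as to $V=X$. Subtracting the two conclusions gives $\PP(\|U^*-X^*\|>2t_n)\to0$.

\smallskip
\emph{Pearson's Residual Bootstrap.} Let $\Sigma=\sum_i\hat s_i^2a_ia_i^\top$ and $\hat\sigma^2=\E_*(e_1^*)^2$. Take
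\[
w_i=e_i^*/\hat\sigma,\qquad c_i=\hat s_i\Sigma^{-1/2}a_i,\qquad\Omega=\hat\sigma\Sigma^{-1/2}.
\]
Then $U^*=\Omega W$ exactly. By (A.6) and (A.8), the functions $m$, $m'h'$ and $1/\nu=h'/m'$ are uniformly Lipschitz on intervals of a fixed radius around the $\eta_i$, and the last two are uniformly bounded there. Put $e_i^\circ=e_i\nu(\eta_i)^{-1/2}$. With probability tending to one, for all $i$,
\begin{gather*}
|\hat s_i^2-\E\xi_i^2|\lesssim|\tau_i|,\qquad|e_i^\dagger-e_i^\circ|\lesssim(1+|e_i|)|\tau_i|^{1/2},\\
|(e_i^\dagger)^2-(e_i^\circ)^2|\lesssim(1+e_i^2)|\tau_i|.
\end{gather*}
The first bound and H\"older's inequality give $\|\Sigma-I\|=O_p(\kappa^2\vartheta_n)$. The $e_i^\circ$ are independent with mean $0$ and variance $1$, and their average fourth moment is bounded. So the other two bounds show that the $e_i^\dagger$ have average $O_p(\vartheta_n^{1/2})$ and average square $1+O_p(\vartheta_n)$, and that $\av{e^\dagger}{4}=O_p(1)$. Thus $\hat\sigma^2=1+O_p(\vartheta_n)$ and $\E_*w_1^4=O_p(1)$. Since also $\max_i|\hat s_i|=O_p(1)$, we obtain $d\Lambda^2=O_p(\kappa^6d^4/n^2)$ and $\|\Omega-I\|_{\HS}=O_p(\sqrt d\,\kappa^2\vartheta_n)$. This is \eqref{eq:crit}.\qed

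\end{document}
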